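# The Price of Key Recovery in Wiretap Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a message $M$ over a noiseless acyclic network with unlimited channel capacities. A key $K$, generated only at the source, must hide $M$ perfectly from every set of channels in a given wiretap pattern. Let $\tau_{\rm I}$ be the infimum of $H(K)/H(M)$ when only $M$ must be decoded, and $\tau_{\rm II}$ the infimum when $K$ must be decoded too. Cheng and Tan found three-node networks with $\tau_{\rm I}=2$ and $\tau_{\rm II}=3$. We determine how far apart the two ratios can be. On three-node networks, $\tau_{\rm II}\le\tau_{\rm I}+\tau_{\rm I}^2/4$. With enough parallel channels, equality occurs at every positive rational value of $\tau_{\rm I}$. On networks with any number of destinations, $\tau_{\rm II}\le\tau_{\rm I}/(1-\tau_{\rm I})$ whenever $\tau_{\rm I}<1$. This is tight in the limit of large networks, and $\tau_{\rm II}$ is unbounded among networks with $\tau_{\rm I}\le1$. In both settings we find the closure of the set of all pairs $(\tau_{\rm I},\tau_{\rm II})$, for arbitrary zero-error codes. One ingredient is an entropy formula for $\tau_{\rm II}$ on single-destination networks, proved with the sunflower lemma.

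## I. Introduction

### A. Two Decoding Classes on a Simple Network

A source S is joined to a relay R by $n_1$ parallel channels, and R is joined to a destination D by $n_2$ parallel channels. Each of several wiretappers, who do not collude, reads a fixed subset of the channels. The source mixes a message $M$ with a random key $K$ so that no wiretapper learns anything about $M$.

Cheng and Tan [1] introduced two decoding classes for this network. In Class-I, D recovers $M$. In Class-II, D recovers both $M$ and $K$, as it must when the key is itself useful data. A Class-I relay may discard key symbols that have served their purpose, whereas a Class-II relay has to deliver them without exposing the message. This paper is about the cost of that obligation.

### B. Related Results

*1) Wiretap Networks.* The general model is due to Cai and Yeung [2]. For the pattern of all sets of a given size, their optimal linear codes deliver the key along with the message. For arbitrary patterns, Cheng and Yeung [3] proved a cut-set bound on $H(K)/H(M)$. On a single hop it is attained in both classes. Examples 3 and 4 of [1] show that the classes differ on two hops, with ratios $2$ and $3$.

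Related effects are known for rates under capacity constraints. Cui, Ho and Kliewer [4] use the cancellation of keys at intermediate nodes. Langberg and Effros [5] show that forcing terminals to reconstruct source bits can lower the rate of key dissemination.

*2) Secret Sharing with Recoverable Randomness.* Hajiabadi, Khazaei and Vahdani [6] study secret sharing in which qualified sets also recover the dealer's randomness. They prove that such schemes always exist, but cannot be efficient for certain access structures in monotone $\mathsf{AC}^0$. Their separation concerns growth in the number of participants. We seek bounds that depend only on the original key ratio.

*3) Storage Codes and Sunflowers.* Our extremal three-node codes adapt the alignment idea of the zigzag codes of Tamo, Wang and Bruck [7]. Jalali and Ho [8] showed that weak secrecy can be upgraded to strong secrecy in wiretap networks. We need perfect secrecy and zero error, which we obtain from the improved sunflower lemma [9], [10]. The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [11]. Knill, Laflamme and Viola [12] used Tverberg's theorem in a similar role to construct quantum codes.

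### C. The Question We Ask

We know of no earlier bound on the Class-II ratio in terms of the Class-I ratio alone. We therefore ask:

> *If a key of a certain size protects the message, how large a key may be needed once the key has to be delivered as well?*

### D. Main Contribution and Techniques

For three-node networks of unrestricted width, the worst case is $\tau_{\rm II}=\tau_{\rm I}+\tau_{\rm I}^2/4$. In particular, the two examples of [1] are extremal. For the upper bound, we describe what the relay discards by Slepian–Wolf hashes of the individual incoming channels. Each hash is protected by a key that travels on the channel from which the hash was computed. For tightness, we build networks on which the costs of the hops add in Class-I and multiply in Class-II.

On a general network, one can send the key as a new message, then send the key of that message, and so on. This costs $\tau_{\rm I}+\tau_{\rm I}^2+\cdots$. We prove that when many destinations are allowed, nothing does better in the worst case. The price is therefore unbounded once the key is as long as the message. We also show that this blow-up cannot occur on a chain of relays if the Class-I code is linear.

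### E. Paper Organization

Section II gives the model, the main theorems and the basic tools. Section III treats the three-node network, and Section IV treats larger networks. Section V concludes.

## II. Problem Formulation

We use the model of [1], extended to general topologies. Logarithms are to base $2$.

1. A *network* is a finite acyclic directed multigraph with channel set $\mathcal E$, a source S, one or more destinations, and a nonempty *wiretap pattern* $\mathcal A\subseteq2^{\mathcal E}$. Capacities are unlimited.
2. The message $M$ and the key $K$ are independent and uniform on finite sets, with $H(M)>0$.
3. Channel $e$ carries a finite random variable $X_e$. If $e$ leaves S, then $X_e$ is a function of $(M,K)$. Otherwise it is a function of the variables entering the tail of $e$. We write $X_B=(X_e)_{e\in B}$.
4. A *code* must satisfy $I(M;X_A)=0$ for all $A\in\mathcal A$. Its *ratio* is $H(K)/H(M)$.
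5. A code is *Class-I* if every destination recovers $M$ without error, and *Class-II* if every destination recovers $(M,K)$ without error. The infima of the ratios in the two classes are $\tau_{\rm I}\le\tau_{\rm II}$. We consider only networks that have a Class-I code.
6. A *chain* has nodes ${\rm S}={\rm R}_0,{\rm R}_1,\dots,{\rm R}_L={\rm D}$, with D the only destination. Its $\ell$th *layer* $\mathcal E_\ell$ is a set of parallel channels from ${\rm R}_{\ell-1}$ to ${\rm R}_\ell$. A *three-node network* is a chain with $L=2$.

### A. Statement of the Results

**Theorem 1.** *Every three-node network satisfies*
$$\tau_{\rm II}\le\tau_{\rm I}+\tau_{\rm I}^2/4 .$$
*For every positive rational $x$, some three-node network has $\tau_{\rm I}=x$ and attains equality. The closure of the set of pairs $(\tau_{\rm I},\tau_{\rm II})$ over all three-node networks is*
$$\{(x,y):0\le x\le y\le x+x^2/4\}.$$

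**Theorem 2.** *Every network with $\tau_{\rm I}<1$ satisfies*
$$\tau_{\rm II}\le\frac{\tau_{\rm I}}{1-\tau_{\rm I}} .$$
*The closure of the set of pairs $(\tau_{\rm I},\tau_{\rm II})$ over all networks, with any number of destinations, is*
$$\{(x,y):y\ge0,\ \ y/(1+y)\le x\le y\}.$$
*Among networks with $\tau_{\rm I}\le1$, the ratio $\tau_{\rm II}$ is unbounded.*

**Theorem 3.**

(a) *For all positive rationals $c_1,\dots,c_L$, there is a chain with $L$ layers such that*
$$\tau_{\rm I}=\sum_{\ell=1}^Lc_\ell,\qquad 1+\tau_{\rm II}=\prod_{\ell=1}^L(1+c_\ell),$$
*and both values are attained by linear codes.*

(b) *If a chain of any length has a linear Class-I code of ratio $\rho$, then $1+\tau_{\rm II}\le(1+2\rho)^{1+2\rho}$.*

### B. Basic Tools

*Consequences of secrecy.* If $B\subseteq A\in\mathcal A$ and $W$ determines both $M$ and $X_B$, then
$$H(W)\ge H(M)+H(X_B).\tag{1}$$
In particular $H(K)\ge H(X_A)$. Also, the law of $X_A$ is the same for every value of the message. A code with a fresh key can therefore carry any input, and the wiretapper's view is independent of everything generated before that key.

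*Shearer's inequality* [13]. Let $W=(W_i)$ and $Z$ be finite random variables. Let $B$ be a random index set, independent of them, that contains each $i$ with probability at least $\alpha$. Then
$$\mathbb E_B\,H(W_B\mid Z)\ge\alpha H(W\mid Z).\tag{2}$$

*Slepian–Wolf coding* [14]. Let $(U^n,Z^n)$ be i.i.d. copies of a finite pair $(U,Z)$, and let $\epsilon>0$. For all large $n$, there is a function $g$ with at most $2^{n(H(U|Z)+\epsilon)}$ values such that $H(U^n\mid g(U^n),Z^n)\le n\epsilon$.

*Polynomial codes* [15]. For $0\le k<N$, the $(N,k)$ *polynomial code* evaluates a polynomial of degree less than $N$ at distinct points of a large finite field. The $k$ lowest coefficients are the key and the others are the message. Any $k$ evaluations are independent of the message, and any $N$ evaluations determine both the message and the key.

*Linear codes.* In a linear code over a finite field $\mathbb F$, the *state* $(M,K)$ is a uniform vector in a space $V$. The channels carry linear functions of the state, and the message is its image under a linear surjection $\pi:V\to\mathbb F^m$. The ratio is $(\dim V-m)/m$.

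Secrecy against $A$ holds if and only if there is a linear map $\sigma_A:\mathbb F^m\to V$ such that
$$\pi\sigma_A={\rm id},\qquad\text{every channel of $A$ vanishes on the image of }\sigma_A.\tag{3}$$
Indeed, adding $\sigma_A(a)$ to the state shifts the message by $a$ and fixes the view. Conversely, secrecy makes the zero view compatible with every message, so $\pi$ maps the kernel of the view onto $\mathbb F^m$.

The next lemma uses the additive sharing of [16] and shows that $\tau_{\rm II}$ is finite.

**Lemma 1.** *Over every finite field there is a linear Class-II code of ratio $|\mathcal A|-1$.*

*Proof.* For each $A\in\mathcal A$, every destination can be reached from S by a path avoiding $A$. Otherwise the inputs of that destination would be functions of $X_A$, and no Class-I code would exist. Write $M=\sum_AM_A$ with independent uniform shares $M_A$, and let the key be all shares but one. Send $M_A$ to every destination along paths avoiding $A$. Wiretapper $A$ misses $M_A$, and each destination receives all shares. ∎

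### C. The Cut-Set Bound of the Second Layer

For a three-node network, define
$$\beta=\max_p\min_{A\in\mathcal A}p(\mathcal E_2\setminus A),\qquad c=\frac1\beta-1,\tag{4}$$
where $p$ ranges over probability vectors on $\mathcal E_2$. No wiretap set contains $\mathcal E_2$, so $\beta>0$. The number $c$ is the cut-set bound of [3] for $\mathcal E_2$. We need it in the following form.

**Lemma 2** (cf. [3]).

(a) *Every Class-I code satisfies $H(X_{\mathcal E_2})\ge(1+c)H(M)$.*

(b) *There is a Class-II code of ratio $c$ for the single hop $\mathcal E_2$ in which no wiretapper sees more field symbols than the key contains.*

*Proof.* (a) By the minimax theorem, some random $A\in\mathcal A$ contains each $e\in\mathcal E_2$ with probability at least $1-\beta$. Then (1) and (2) give $H(X_{\mathcal E_2})\ge H(M)+(1-\beta)H(X_{\mathcal E_2})$.

(b) Take a rational optimal $p$ with common denominator $N$. Use the $(N,(1-\beta)N)$ polynomial code, and put $Np_e$ evaluations on channel $e$. ∎

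## III. On the Price of Key Recovery in the Three-Node Network

### A. An Entropy Formula for Class-II

Slepian–Wolf coding makes occasional errors, and the channel variables of a nonlinear code need not be uniform. We first show that neither fact matters in Class-II.

A *transmission* is a family of finite random variables $(X_e)_{e\in\mathcal E}$ in which $X_e$ is a function of the variables entering the tail of $e$, unless that tail is S. It has no message, no key and no secrecy constraint.

**Theorem 4.** *Consider a network with one destination. For a transmission, let $Y$ be the tuple entering the destination, and let $h=\max_{A\in\mathcal A}H(X_A)$. Then*
$$1+\tau_{\rm II}=\inf\frac{H(Y)}{H(Y)-h},$$
*where the infimum is over all transmissions with $H(Y)>h$.*

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called the core. We use [10, Theorem 1]: there is a constant $C\ge4$ such that, for all integers $p,z\ge2$, any family of at least $(Cp\log z)^z$ distinct $z$-element sets contains a sunflower of $p$ sets.

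**Lemma 3.** *Let $p,z\ge2$ be integers. Suppose that a finite set $\Omega$ has $d$ partitions, each with at most $z$ blocks, and that $|\Omega|\ge4^dCpz\log z$. Then there are disjoint nonempty sets $\Omega_1,\dots,\Omega_p\subseteq\Omega$, of a common size at most $z$, such that $|\Omega_j\cap B|$ does not depend on $j$ for any block $B$.*

*Proof.* The *profile* of a $z$-element subset of $\Omega$ is the list of sizes of its intersections with all blocks. There are at most $\binom{2z-1}{z}^d\le4^{dz}$ profiles and at least $(|\Omega|/z)^z$ such subsets. Hence some profile is shared by at least $(Cp\log z)^z$ subsets. Take a sunflower of $p$ of them and delete its core from each. The remaining sets are disjoint and nonempty, and their intersections with each block still have equal sizes. ∎

*Proof of Theorem 4.* A Class-II code is a transmission with $H(Y)=H(M)+H(K)$ and $h\le H(K)$. So the infimum is at most $1+\tau_{\rm II}$.

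Conversely, fix a transmission and $0<\epsilon<(H(Y)-h)/2$, and take $n$ independent copies. Consider the outcomes of positive probability in which $Y^n$ and all the $X_A^n$ are weakly $\epsilon$-typical. For large $n$ their total probability is at least $1/2$. On these outcomes $Y^n$ therefore takes at least $2^{n(H(Y)-\epsilon)-1}$ values, while each $X_A^n$ takes at most $z=\lceil2^{n(h+\epsilon)}\rceil$ values.

Let $\Omega$ contain one such outcome for each of these values of $Y^n$. For each $A\in\mathcal A$, partition $\Omega$ by the value of $X_A^n$. Lemma 3 applies with
$$\log p\ge n(H(Y)-h-2\epsilon)-O(\log n).$$

Let $M$ be uniform on $\{1,\dots,p\}$ and $K$ uniform on $\{1,\dots,|\Omega_1|\}$. The source selects the $K$th outcome in $\Omega_M$ and sends the symbols it prescribes. The other nodes apply their maps coordinatewise, so every channel carries its value in that outcome.

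The destination identifies the outcome from $Y^n$, and hence recovers $(M,K)$. Since $|\Omega_j\cap B|$ does not depend on $j$, every wiretapper's view is exactly independent of $M$. The ratio is at most $\log z/\log p$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\tau_{\rm II}\le h/(H(Y)-h)$. ∎

### B. The Upper Bound

**Proposition 1.** *On a three-node network, with $c$ as in (4),*
$$\tau_{\rm II}\le\tau_{\rm I}+c\,(\tau_{\rm I}-c).$$

*Proof.* Take a Class-I code of ratio $\rho$. Let $X=(X_1,\dots,X_{n_1})$ be its first layer and $Y$ its second. Since $X$ determines $Y$ and $M$, inequality (1) and Lemma 2(a) give
$$H(X)\le(1+\rho)H(M),\quad H(X_A)\le H(X)-H(M),\quad H(X\mid Y)\le(\rho-c)H(M).\tag{5}$$

Fix $0<\epsilon<H(M)$ and take $n$ independent copies of the code. Apply Slepian–Wolf coding to each $X_i$, with side information $(Y,X_1,\dots,X_{i-1})$ and tolerance $\epsilon/n_1$. By the chain rule, we obtain functions $Z_i$ of $X_i^n$, with ranges $\mathcal Z_i$, such that
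$$\sum_i\log|\mathcal Z_i|\le n(H(X\mid Y)+\epsilon),\qquad H(X^n\mid Y^n,Z_1,\dots,Z_{n_1})\le n\epsilon.$$

Define a new transmission as follows.

1. The $i$th channel of the first layer carries $X_i^n$ and a fresh uniform key $K_i$.
2. The relay sends $Y^n$ as before.
3. For each $i$, the relay also computes $Z_i$ and sends it by repeated use of the code of Lemma 2(b), with key $K_i$.

The fresh keys have total entropy
$$k=\sum_iH(K_i)\le cn(H(X\mid Y)+\epsilon)+O(1).$$
The destination's tuple $Y'$ is equivalent to $Y^n$ together with all the $Z_i$ and $K_i$. Hence
$$nH(X)+k-n\epsilon\le H(Y')\le nH(X)+k.$$

Fix $A\in\mathcal A$. If channel $i$ of the first layer is in $A$, then all symbols sent for $i$ in Step 3 are functions of $(X_i^n,K_i)$. If it is not, the tapped symbols among them have entropy at most $H(K_i)$, by Lemma 2(b). In either case, index $i$ adds at most $H(K_i)$ to the entropy of $X_A^n$. By (5), the new transmission has
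$$h\le n(H(X)-H(M))+k.$$

Theorem 4 now gives
$$1+\tau_{\rm II}\le\frac{nH(X)+k}{n(H(M)-\epsilon)}.$$
Letting $n\to\infty$ and $\epsilon\to0$, and using (5), we get $\tau_{\rm II}\le\rho+c(\rho-c)$. Finally let $\rho\to\tau_{\rm I}$. ∎

### C. Balanced Patterns

We prove tightness for chains of any length. For $A\subseteq\mathcal E$, put $A_{\ge\ell}=A\cap(\mathcal E_\ell\cup\dots\cup\mathcal E_L)$. A pattern on a chain is *balanced* with parameters $c_1,\dots,c_L$ if the following hold.

1. Every $A\in\mathcal A$ misses exactly a fraction $1/(1+c_\ell)$ of $\mathcal E_\ell$, for each $\ell$.
2. There is a random $A\in\mathcal A$ such that, for each $\ell$ and conditionally on $A_{\ge\ell+1}$, every channel of $\mathcal E_\ell$ is missed with probability $1/(1+c_\ell)$.

**Lemma 4.** *A balanced pattern has $\tau_{\rm I}\ge\sum_\ell c_\ell$ and $1+\tau_{\rm II}=\prod_\ell(1+c_\ell)$. The latter value is attained by a linear code.*

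*Proof.* Given a Class-I code, put
$$h_\ell=H(X_{\mathcal E_\ell}),\qquad f_\ell=\mathbb E_A\,H(X_{\mathcal E_\ell}\mid X_{A_{\ge\ell}}),\qquad h_{L+1}=f_{L+1}=0.$$
Each layer determines $M$ and all later layers. Hence $f_\ell\ge H(M)$ for $\ell\le L$, and
$$\mathbb E_A\,H(X_{\mathcal E_\ell}\mid X_{A_{\ge\ell+1}})=h_\ell-h_{\ell+1}+f_{\ell+1}.$$
Applying (2) to layer $\ell$, conditionally on $A_{\ge\ell+1}$, gives
$$(1+c_\ell)f_\ell\le h_\ell-h_{\ell+1}+f_{\ell+1}.\tag{6}$$
Summing over $\ell$ yields $f_1+\sum_\ell c_\ell f_\ell\le h_1\le H(M)+H(K)$. This proves the Class-I bound.

In Class-II, $h_1=\dots=h_L=H(M,K)$. Iterating (6) then gives
$$H(M)\prod_\ell(1+c_\ell)\le f_1\prod_\ell(1+c_\ell)\le H(M,K).$$

For achievability, let $N$ be the number of paths from S to D, and let $\delta=\prod_\ell(1+c_\ell)^{-1}$. Every wiretap set meets exactly $(1-\delta)N$ paths. Route one evaluation of the $(N,(1-\delta)N)$ polynomial code along each path. ∎

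### D. Attaining the Sum in Class-I

It remains to find balanced patterns on which the Class-I bound of Lemma 4 is attained. The following example shows the mechanism.

**Example 1.** Let $s\ge2$, $\mathcal E_1=\mathbb Z_s^s$ and $\mathcal E_2=\{1,\dots,s\}$. For $j\in\mathcal E_2$ and $u\in\mathbb Z_s$, wiretapper $(j,u)$ reads everything except channel $j$ of the second layer and the channels $x\in\mathcal E_1$ with $x_j=u$. This pattern is balanced with $c_1=c_2=s-1$. Write $e_j$ for the $j$th unit vector. The code is as follows.

1. Channel $x$ carries independent uniform bits $v_{x,1},\dots,v_{x,s}$ and $\kappa_{x,1},\dots,\kappa_{x,s-1}$.
2. Channel $j$ carries $y_{j,x}=v_{x,j}+\sum_{b=1}^{s-1}\kappa_{x+be_j,\,b}$ for all $x$.
3. The message bits are $M_x=\sum_jy_{j,x}$.

To verify (3) for $(j,u)$, it suffices to flip any one $y_{j,x}$, and no other bit of the second layer, using only untapped channels. If $x_j=u$, flip $v_{x,j}$. Otherwise put $b=u-x_j$ and $x'=x+be_j$, and flip $\kappa_{x',b}$. This flips $y_{j,x}$, and also $y_{i,x'-be_i}$ for each $i\ne j$. Channel $x'-be_i$ has $j$th coordinate $u$, so it is untapped, and flipping $v_{x'-be_i,i}$ cancels the unwanted change.

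The ratio is $2s-2$. By Lemma 4, $\tau_{\rm I}=2s-2$ and $\tau_{\rm II}=s^2-1=\tau_{\rm I}+\tau_{\rm I}^2/4$.

*Proof of Theorem 3(a).* By Lemma 4, it suffices to construct a balanced pattern with a linear Class-I code of ratio $\sum_\ell c_\ell$. We add layers one at a time, from the destination backwards. The dimensions below do not depend on the field, so we fix one sufficiently large finite field $\mathbb F$ for all steps.

Start with no layers, one empty wiretap set, $V=\mathbb F^m$, and $\pi=\sigma={\rm id}$. Choose $m$ so that every $c_\ell m$ is an integer. Each step replaces $m$ by a multiple of itself.

Suppose that we have a chain with wiretap sets $(A_t)_{t\in T}$, balanced under the uniform choice of $t$. Suppose also that it has a linear Class-I code $(V,\pi)$ with maps $\sigma_t$ as in (3). We prepend a layer with parameter $c=(s-p)/p$, where $0<p<s$ are integers.

*The pattern.* The new layer is $\mathbb Z_s^T$. For $u\in\mathbb Z_s$, let $U_u=\{u+1,\dots,u+p\}\subseteq\mathbb Z_s$. The new wiretap sets are
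$$A_{t,u}=A_t\cup\{x\in\mathbb Z_s^T:x_t\notin U_u\},\qquad(t,u)\in T\times\mathbb Z_s.$$
Each misses a fraction $p/s=1/(1+c)$ of the new layer. For fixed $t$ and uniform $u$, each new channel is missed with probability $p/s$. So the pattern is balanced under the uniform choice of $(t,u)$.

*The code.* Put $k=cm$. Let $B$ be an $sm\times sk$ Cauchy matrix, so that all its square submatrices are invertible. Divide it into $m\times k$ blocks $B_{a,b}$ with $a,b\in\mathbb Z_s$. Write $x[t\to b]$ for $x$ with its $t$th coordinate replaced by $b$.

Channel $x$ carries an independent uniform pair $(v_x,\kappa_x)\in V\oplus\mathbb F^k$. These pairs form the new state. The node at the end of the new layer computes
$$w_x=v_x+\sum_{t\in T}\sigma_t\Big(\sum_{b\in\mathbb Z_s}B_{x_t,b}\,\kappa_{x[t\to b]}\Big)\tag{7}$$
for every $x$, and runs one copy of the old code with state $w_x$. The new message is $(\pi w_x)_x$, which the destination recovers. The state has $\dim V+cm$ symbols for every $m$ message symbols, so the ratio increases by $c$.

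*Secrecy.* Fix $(t,u)$ and a message $(a_x)_x$. We construct, linearly in this message, a state that vanishes on the tapped new channels and has $w_x=\sigma_t(a_x)$ for every $x$. Such a state encodes $(a_x)_x$ and vanishes on $A_t$ in every copy of the old code. It therefore establishes (3).

Set $(v_x,\kappa_x)=0$ whenever $x_t\notin U_u$. Choose the other $\kappa_x$ so that
$$\sum_{b\in U_u}B_{x_t,b}\,\kappa_{x[t\to b]}=a_x\qquad\text{whenever }x_t\notin U_u.$$
These equations split into one system for each choice of the coordinates other than $t$. Each system has $(s-p)m$ equations in $pk=(s-p)m$ unknowns, and its matrix is a submatrix of $B$. So it has a unique solution.

If $x_t\notin U_u$ and $t'\ne t$, then every channel $x[t'\to b]$ is also tapped, so the term of $t'$ in (7) vanishes. Hence $w_x=\sigma_t(a_x)$ for such $x$. If $x_t\in U_u$, then $v_x$ is still free and occurs only in $w_x$. We choose it to make $w_x=\sigma_t(a_x)$. This completes the step. ∎

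*Proof of Theorem 1.* The inequality follows from Proposition 1, since $c(\tau_{\rm I}-c)\le\tau_{\rm I}^2/4$. By Theorem 3(a), the pair
$$(c_1+c_2,\ c_1+c_2+c_1c_2)$$
occurs for all positive rationals $c_1,c_2$. Taking $c_1=c_2=x/2$ gives equality.

For any $(x,y)$ in the stated region, the polynomial $\xi^2-x\xi+(y-x)$ has two nonnegative real roots. Approximating them by positive rationals $c_1,c_2$ shows that $(x,y)$ lies in the closure. ∎

## IV. Beyond Three Nodes

### A. Sending the Key as a Message

**Proposition 2.** *If a network has a Class-I code of ratio $\rho<1$, then $\tau_{\rm II}\le\rho/(1-\rho)$.*

*Proof.* Put $N_0=n$ and $N_{j+1}=\lceil\rho N_j\rceil$. We run stages $0,\dots,J$ in parallel, with independent keys $K_0,\dots,K_J$.

1. Stage $0$ sends the message by $N_0$ uses of the given code.
2. For $0<j<J$, stage $j$ sends $K_{j-1}$ by $N_j$ uses of the given code.
3. Stage $J$ sends $K_{J-1}$ by the code of Lemma 1.

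Every destination recovers the message and all keys.

Let $Z_j$ be a wiretapper's view of stage $j$. We claim that $(Z_j,\dots,Z_J)$ is independent of $(M,K_0,\dots,K_{j-1})$. This holds for $Z_j$ alone, because $K_j$ is fresh. By backward induction, $(Z_{j+1},\dots,Z_J)$ is independent of $(M,K_0,\dots,K_j)$, and this tuple determines $Z_j$. The claim follows, and the case $j=0$ is perfect secrecy.

As $n\to\infty$, the ratio tends to $\rho+\dots+\rho^J+(|\mathcal A|-1)\rho^J$. Now let $J\to\infty$. ∎

### B. A Family of Hard Networks

Fix integers $1\le r\le n$ and $0<w<s$. The source is joined to each of $n$ relays by $s$ parallel channels. For every set of $r$ relays there is a destination, joined to exactly those relays. A wiretap set consists of $w$ of the $s$ channels entering each relay, and all such sets belong to $\mathcal A$.

Put
$$\alpha=\frac ws,\qquad\theta=\frac{\alpha n}{r},\qquad\gamma=\mathbb E\min\Big\{\frac{|Q|}r,1\Big\},$$
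where the random set $Q$ contains each relay independently with probability $\alpha$.

**Lemma 5.** *If $\theta<1$, then*
$$\frac{\gamma}{1-\alpha}\le\tau_{\rm I}\le\frac{\theta}{1-\alpha},\qquad\frac{\gamma}{1-\gamma}\le\tau_{\rm II}\le\frac{\theta}{1-\theta}.$$

*Proof.* For both upper bounds, the relays forward all that they receive. In Class-I, use a Reed–Solomon code to encode $r(s-w)$ message symbols into $n$ pieces of $s-w$ symbols, any $r$ of which determine the message. Send the $i$th piece to relay $i$ by the $(s,w)$ polynomial code, with its own key. This is secure and has ratio $nw/(r(s-w))=\theta/(1-\alpha)$.

In Class-II, use the $(rs,nw)$ polynomial code with one evaluation on each channel leaving S. Its ratio is $nw/(rs-nw)=\theta/(1-\theta)$.

For the lower bounds, take any Class-I code. Let $G_i$ be the tuple entering relay $i$, and let $g_j$ be the average of $H(G_R)$ over all sets $R$ of $j$ relays. We have $g_j\ge(j/r)g_r$ for $j\le r$ by (2), and $g_j\ge g_r$ for $j\ge r$ by monotonicity.

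Choose $A\in\mathcal A$ uniformly, so that its parts at different relays are independent. Let $G_i'$ be the tapped part of $G_i$. For any fixed tuple $Z$ of channel variables, (2) gives
$$\mathbb E\,H(Z,G_i')\ge(1-\alpha)H(Z)+\alpha H(Z,G_i).$$
Thus the expected entropy does not increase if we replace $G_i'$ by all of $G_i$ with probability $\alpha$, and by nothing otherwise. Making this replacement at one relay after another yields
$$H(K)\ge\mathbb E\,H(X_A)\ge\mathbb E\,H(G_Q)=\mathbb E\,g_{|Q|}\ge\gamma\,g_r.\tag{8}$$

If $|R|=r$, then $G_R$ determines $M$. So (1) and (2) give $H(G_R)\ge H(M)+\alpha H(G_R)$. Hence $g_r\ge H(M)/(1-\alpha)$, and (8) gives the Class-I bound. In Class-II, $g_r=H(M)+H(K)$, and (8) gives the Class-II bound. ∎

*Proof of Theorem 2.* Proposition 2 gives the inequality. Together with $\tau_{\rm I}\le\tau_{\rm II}$, it places every pair in the stated region. (The condition $y/(1+y)\le x$ is automatic when $x\ge1$.)

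Fix rationals $0<\alpha\le\theta<1$, and let $n,r\to\infty$ with $n/r=\theta/\alpha$. By the law of large numbers, $\gamma\to\theta$. Lemma 5 then gives
$$(\tau_{\rm I},\tau_{\rm II})\to\Big(\frac{\theta}{1-\alpha},\frac{\theta}{1-\theta}\Big).$$
Every $(x,y)$ with $y/(1+y)<x\le y$ has this form for the real numbers $\theta=y/(1+y)$ and $\alpha=1-\theta/x\in(0,\theta]$. Such points are dense in the region, so rational approximation proves the statement about the closure.

Finally, take $w=1$ and $n=(s-1)r$, so that $\theta=1-\alpha=1-1/s$. Then $\tau_{\rm I}\le1$ for every $r$, while $\tau_{\rm II}\to s-1$ as $r\to\infty$. Since $s$ is arbitrary, $\tau_{\rm II}$ is unbounded. ∎

**Remark 1.** These networks are secret sharing problems whose participants are the channels leaving S. So a problem that can be solved with one random bit per secret bit may need arbitrarily many once the randomness must be recoverable. Here, sets that are neither qualified nor tapped are unconstrained. We make no such claim for access structures in which every unqualified set must learn nothing.

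### C. Long Chains

Take $c_1=\dots=c_L=x/L$ in Theorem 3(a), with $x$ a positive rational. Then $\tau_{\rm I}=x$, while $1+\tau_{\rm II}=(1+x/L)^L\to e^x$ as $L\to\infty$. We now show that, for linear Class-I codes, the price stays bounded however long the chain is.

*Proof of Theorem 3(b).* Let $(V,\pi)$ be the given code over $\mathbb F$, with message dimension $m$. Let $W_\ell$ be the space of states on which layer $\ell$ vanishes. Then
$$W_1\subseteq\dots\subseteq W_L\subseteq\ker\pi,\qquad\dim\ker\pi=\rho m.$$
Group the layers by the value of $\lfloor2\dim W_\ell/m\rfloor$. This cuts the chain into $g\le1+2\rho$ segments. We regard each segment as a chain, with the wiretap sets restricted to it.

*One segment.* Consider the segment of layers $a,\dots,b$. The code induces on it a linear Class-I code with state space $V/W_a$ and ratio at most $\rho$. The last node of the segment knows the state modulo $W_b/W_a$. This is a subspace of the key space $(\ker\pi)/W_a$, of dimension less than $m/2$. A linear projection of the key onto this subspace supplies all that the node lacks.

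Run the scheme of Proposition 2, but let each stage send only these projections of the previous stage's keys. We may then take $N_{j+1}=\lceil N_j/2\rceil$, and the proof of secrecy is unchanged. For every $\epsilon>0$, this gives a linear Class-II code over $\mathbb F$ for the segment, of ratio at most $2\rho+\epsilon$.

*Joining the segments.* Denote the code for segment $i$ by $(V_i,\pi_i)$, with maps $\sigma_{i,A}$ as in (3). On the whole chain, use the state space $V_1\otimes\dots\otimes V_g$ and the message map $\pi_1\otimes\dots\otimes\pi_g$. If channel $e$ of segment $i$ carried the linear map $\phi_e$, it now carries ${\rm id}\otimes\dots\otimes\phi_e\otimes\dots\otimes{\rm id}$.

Each layer of segment $i$ is injective on $V_i$, so it is injective on the tensor product. Every node can therefore recover the state and compute the next layer. The map $\sigma_{1,A}\otimes\dots\otimes\sigma_{g,A}$ satisfies (3). Dimensions multiply, so $1+\tau_{\rm II}\le(1+2\rho+\epsilon)^g$. Let $\epsilon\to0$. ∎

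## V. Conclusion

We have compared the key needed to protect a message with the key needed when that key must also be delivered. Table I summarizes the results. Each supremum ranges over networks of all sizes.

| Networks | Assumption | Supremum of $\tau_{\rm II}$ |
|---|---|---|
| One hop [3] | $\tau_{\rm I}\le x$ | $x$ |
| Three nodes | $\tau_{\rm I}\le x$ | $x+x^2/4$ |
| Chains | a linear Class-I code of ratio at most $x$ | between $e^x-1$ and $(1+2x)^{1+2x}-1$ |
| Any number of destinations | $\tau_{\rm I}\le x$ | $x/(1-x)$ if $x<1$; infinite if $x\ge1$ |

*Table I. The price of key recovery.*

Two questions remain open. The first is the exact price on chains with three or more layers. The second is whether $\tau_{\rm II}$ is bounded by a function of $\tau_{\rm I}$ on all single-destination networks. The networks of Section IV-B have many destinations, and the proof of Theorem 3(b) needs both linearity and the chain structure.
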